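# ON STOPPING WHEN NEIGHBORING DENSITY ESTIMATES AGREE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density $f$ is to be estimated at a point $x_0$ which is either known or is the population median. Sampling ends when the kernel estimate there agrees, to relative accuracy $2d$, with the estimates at $q$ neighboring points. Carroll (1975) introduced such rules for $q=1,2$ and studied them when sampling noise is negligible beside the true differences. We ask how many comparisons are needed when it is not. We take $f$ twice continuously differentiable and positive near $x_0$, a $C^2$ polynomial kernel, and lags proportional to the bandwidth $n^{-a}$, where $1/3\le a<1/2$, or $1/5\le a<1/2$ if $f'(x_0)=0$. As $d\to0$, one comparison gives a sample size of order $d^{-2/(3-a)}$. Its limit law is built from a local time, and changes when the median is estimated. Two comparisons give a sample size whose *exponent* is random, with an explicit beta law. The terminal error is of order $d$ if and only if $q\ge3$.

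## 1. Introduction

Carroll (1975) proposed two kinds of rule for choosing the sample size when a density is estimated at a point. The first rests on an estimate of the variance, as does much of the later work (Stute (1983), Martinsek (1992), Xu and Martinsek (1995)). The second needs no variance formula. Let $T_n$ estimate $x_0$, and let

$$f_n(x)=(nh_n)^{-1}\sum_{i=1}^nK\big((x-X_i)/h_n\big).$$

One stops when $f_n(T_n)$ is close to the estimate at one neighboring point (Carroll's Stopping Rule 5.1), or at two (his (5.7)). For these rules he assumes that $f_n-f$ is of smaller order than the square of the lag. The sample size $N(d)$ is then asymptotic to a constant determined by $f'(x_0)$ or $f''(x_0)$.

The simplest choice of lag, however, is a multiple of the bandwidth $h_n=n^{-a}$. The noise is then at least as large as the true difference whenever

$$a\ge 1/3,\qquad\text{or}\qquad f'(x_0)=0\ \text{ and }\ a\ge1/5. \tag{1.1}$$

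At a mode this includes the usual rate $n^{-1/5}$, and also the smaller bandwidths used for confidence intervals. Two estimates may now agree by accident. When does the rule stop, and how many estimates must agree before their agreement implies accuracy?

We answer these questions under (1.1) and the assumptions (2.1) below, which include $a<1/2$. With $q$ comparisons, as $d\to0$,

$$q=1:\qquad P\{N(d)>t\,(16f(x_0)d^2)^{-1/(3-a)}\}\to Ee^{-A_t}, \tag{1.2}$$

$$q=2:\qquad P\{N(d)h_{N(d)}>d^{-x}\}\to(2-x)^{\vartheta},\qquad 1\le x\le2, \tag{1.3}$$

$$q\ge3:\qquad (4f(x_0)d^2)^{1/(1-a)}N(d)\xrightarrow{L}\tau . \tag{1.4}$$

Here $A_t$ is an integral against a local time, $\vartheta$ is an explicit constant, and $\tau$ is a hitting time of a Gaussian process. The terminal error divided by $d$ diverges in the first two cases and has a limit law in the third. For example, with one comparison at a nondegenerate mode, the exponent of $1/d$ in the sample size tends to $5/2$ as $a$ increases to $1/5$, but equals $5/7$ at $a=1/5$.

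The Gaussian process that we use appears in Hjort and Fenstad (1992), who study the last time a kernel estimate misses its target by $d$. Dong and Glynn (2019) stop a simulation when independent replications agree. Their limiting stopping time, like $\tau$, owes its positivity to transience in three or more dimensions, and (1.4) is a kernel analogue of their result. Blanchet, Glynn and Yang (2026) treat general rules with a random limiting stopping time, taking the absence of early stopping as a hypothesis. Our main results, (1.2) and (1.3), concern the cases where early stopping does occur, and weak convergence alone cannot give them.

Their closest relatives are results for random walks. Pène, Saussol and Zweimüller (2013) find the limit law of the time a walk on the line needs to enter a small interval. For planar Brownian motion, the analogue of (1.3) with $\vartheta=1$ follows by time inversion from the logarithmic hitting law of Spitzer (1958). A kernel sum is not a random walk, since every old term moves when $h_n$ or $T_n$ changes. For $q=1$ these small movements determine the limit law.

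Section 2 contains the assumptions and the basic estimates. Sections 3, 4 and 5 treat one, two, and three or more comparisons. We do not consider recursive estimators, or lags of a different order from the bandwidth.

## 2. The Rule and the Kernel Sums

The following assumptions hold throughout.

(2.1a) The $X_i$ are independent with density $f$, which is twice continuously differentiable near $x_0$, and $f_0=f(x_0)>0$.

(2.1b) Either $T_n\equiv x_0$ (the *known case*), or $x_0$ is the population median and $T_n$ the sample median (the *median case*). For even $n$ the two middle observations are averaged.

(2.1c) $h_n=n^{-a}$ with $0<a<1/2$. The kernel $K$ is a symmetric $C^2$ density on the line. It is a positive polynomial on $(-1,1)$, vanishes elsewhere, and has its only maximum at $0$.

The triweight kernel is an example. Fix $n_0$ and distinct nonzero numbers $\lambda_1,\dots,\lambda_q$.

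**STOPPING RULE 2.1.** $N(d)$ is the first $n\ge n_0$ for which $f_n(T_n)>0$ and

$$V_n=\max_{j\le q}|f_n(T_n+\lambda_jh_n)-f_n(T_n)|\big/f_n(T_n)\le2d .$$

We first note that Carroll's formulas remain correct all the way up to the boundary of (1.1).

**THEOREM 2.1.** Suppose that the first nonvanishing derivative of $f$ at $x_0$ has order $\kappa\in\{1,2\}$, and that $a<1/(2\kappa+1)$. Put

$$\nu(d)=\Big(\max_j|\lambda_j|^\kappa\,|f^{(\kappa)}(x_0)|\big/(2\,\kappa!\,f_0d)\Big)^{1/(a\kappa)}.$$

Then $N(d)/\nu(d)\to1$ almost surely and $EN(d)/\nu(d)\to1$.

From now on $x_0=0$, and $|\cdot|$ is the maximum norm. The letters $c,C$ denote positive constants which may change. Write

$$m_n=f_0nh_n,\qquad \psi_j(u)=K(u+\lambda_j)-K(u),\qquad \psi=(\psi_1,\dots,\psi_q)^\top,\qquad \dot g(u)=ug'(u).$$

We use $h_n$ and $m_n$ for real $n$ as well. Distinct translates of $K$ are linearly independent, so $K,\psi_1,\dots,\psi_q$ are too, and $\Sigma=\int\psi\psi^\top$ is positive definite. Under (1.1), locally uniformly in $u$,

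$$m_n^{1/2}\big(f(-h_nu)/f_0-1\big)\to\beta(u). \tag{2.2}$$

Here $\beta(u)=-f'(0)u/f_0^{1/2}$ if $a=1/3$, $\beta(u)=f''(0)u^2/(2f_0^{1/2})$ if $a=1/5$, and $\beta=0$ otherwise. Put $\mu=\int\psi\beta$.

**DEFINITION 2.1.** Let $W$ be standard Gaussian white noise on $(0,\infty)\times\mathbb R$ plus the drift $\beta(u)\,ds\,du$. For Lipschitz $g$ of compact support, take continuous versions of

$$Y_t(g)=\int_0^t\!\!\int g(t^au)\,W(ds,du),\qquad G_t=Y_t(\psi),\qquad Z_t=(a/t)Y_t(\dot\psi).$$

By the stochastic Fubini theorem, for $0<t_0<t$,

$$G_t-G_{t_0}=\int_{t_0}^t\!\!\int\psi(s^au)\,W(ds,du)+\int_{t_0}^tZ_s\,ds . \tag{2.3}$$

Thus $G$ is a Gaussian martingale with covariance rate $t^{-a}\Sigma$ plus a continuously differentiable process.

To deal with the sample median we condition on just enough of the data to determine its whole path.

**DEFINITION 2.2.** Fix $\gamma\in(a,1/2)$ and $0<b<\min(\gamma-a,1/6)$, and let $\delta_i=\delta_1i^{-\gamma}$ with $\delta_1$ small. In the median case, let $\mathcal C$ be the $\sigma$-field generated by the variables $X_i$ clipped to $[-\delta_i,\delta_i]$, $i\ge1$. Let $x_n$ be the median of $X_1,\dots,X_n$ after all are clipped to $[-\delta_n,\delta_n]$; it is $\mathcal C$-measurable. In the known case, let $\mathcal C$ be trivial and $x_n=0$. Write $P^*$ for probability given $\mathcal C$, and $\mathcal F_k=\mathcal C\vee\sigma(X_1,\dots,X_k)$. Define

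$$S_l(g)=\sum_{i\le l}g\big((x_l-X_i)/h_l\big)=S_l^{\le k}(g)+S_l^{>k}(g),$$

where the two parts contain the terms with $i\le k$ and $i>k$. We omit $g$ when $g=\psi$.

The observations remain independent under $P^*$. Statements about $P^*$ are meant for almost every realization of $\mathcal C$.

**LEMMA 2.1.** Let $g$ be Lipschitz with compact support. Almost surely, for all large $k$ and $k<l\le2k$,

$$T_k=x_k,\qquad |x_l-x_k|\le C(l-k)^{1/2}k^{-1}\log^2k. \tag{2.4a}$$

Almost surely, for all large $l$, all $k\le l$, $|x|\le\delta_l$ and $h_l/2\le h\le h_l$,

$$\Big|\sum_{i\le k}g\big((x-X_i)/h\big)-kh\!\int g(u)f(x-hu)\,du\Big|\le C\{(kh\log l)^{1/2}+\log l\}. \tag{2.4b}$$

Under (1.1) we also have, almost surely for large $k$ and $k<l\le2k$,

$$|S_l^{\le k}-S_k|\le C\{(l-k)h_k\}^{1/2}\big\{((l-k)/k)^{1/2}\log k+k^{a-1/2}\log^3k\big\}, \tag{2.4c}$$

$$\Big|S_k(g)-\sum_{i\le k}g(-X_i/h_k)\Big|\le k^{-b}m_k^{1/2}\qquad(g=K,\psi_j). \tag{2.4d}$$

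**LEMMA 2.2.** Let $\mathcal L$ be a class of functions with a common compact support and a common Lipschitz constant. Let $0\le k<l$ and $v=f_0(l-k)h_l\ge1$. As $l\to\infty$, uniformly in $k$ and $g\in\mathcal L$,

$$\mathrm{Var}^*S_l^{>k}(g)=v\Big(\int g^2+o(1)\Big). \tag{2.5a}$$

If $\inf_{\mathcal L}\sup|g|>0$, then for large $l$ and all real $\theta$,

$$|E^*\exp\{i\theta S_l^{>k}(g)\}|\le\exp\{-cv\min(1,\theta^2)\}. \tag{2.5b}$$

For fixed $g$, uniformly over $v\ge\log^3l$,

$$E^*S_l^{>k}(g)=(l-k)h_l\int g(u)f(x_l-h_lu)\,du+o(v^{1/2}). \tag{2.5c}$$

Finally, for each $C_0$,

$$\sum_{i\le l}P^*\{|X_i|\le C_0h_l\}=O(m_l). \tag{2.5d}$$

The next lemma is a local limit theorem of the type of Stone (1965). A *box* is a product of bounded intervals.

**LEMMA 2.3.** Let $\xi_l$ be a sum of independent, uniformly bounded vectors in $\mathbb R^p$. Suppose that $1\le v=v_l\le Cl$ and

$$|E\exp(i\theta\cdot\xi_l)|\le\exp\{-cv\min(1,|\theta|^2)\}.$$

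Let $Q$ be a box. Assume either that its sides are at least $1$, or that they are at least $l^{-10}$ and $v\ge c\log^2l$. Then $P\{\xi_l\in Q\}\le C\,\mathrm{vol}(Q)v^{-p/2}$. In the second case, if also $v^{-1}\mathrm{Cov}\,\xi_l\to\Gamma$, then uniformly in $Q$,

$$P\{\xi_l\in Q\}=P\{\mathcal N(E\xi_l,v\Gamma)\in Q\}+o\big(\mathrm{vol}(Q)v^{-p/2}\big).$$

**REMARK 2.1.** Let $g$ be a vector of $p$ functions in $\mathcal L$ with $\sup_u|\theta\cdot g(u)|\ge c|\theta|$ for all $\theta$. Any fixed linearly independent functions have this property. For boxes as in Lemma 2.3, the last two lemmas give

$$P^*\{S_l(g)\in Q\mid\mathcal F_k\}\le C\,\mathrm{vol}(Q)\,\{(l-k)h_l\}^{-p/2}. \tag{2.6}$$

Put $w_k=2dm_k$ and $H_k=\{|S_k|\le w_k\}$. We call $k$ a *hit* if $H_k$ occurs. Let $N'(d)$ be the first hit with $S_k\ne0$. Clearly $N'(d)\to\infty$ as $d\to0$.

**LEMMA 2.4.** Almost surely $N(d)\to\infty$, and $S_k\neq0$ for all large $k$. For each $\epsilon\in(0,1)$, almost surely for all small $d$,

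$$N'((1+\epsilon)d)\le N(d)\le N'((1-\epsilon)d).$$

**PROOF OF LEMMA 2.1.** Only the median case of (2.4a) needs proof. Let $F$ be the distribution function of $X_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the middle order statistics are $O(k^{-1/2}\log k)$, so that $T_k=x_k$. For the same reason,

$$\sup_x\Big|\sum_{k<i\le l}\big(1\{X_i\le x\}-F(x)\big)\Big|\le(l-k)^{1/2}\log k .$$

Hence $l/2+O((l-k)^{1/2}\log k)$ of the first $l$ observations lie below $T_k$. All spacings near $0$ are almost surely $O(l^{-1}\log l)$, and (2.4a) follows.

For (2.4b), apply Bernstein's inequality on a grid of polynomially many points $(k,x,h)$, and interpolate by the Lipschitz property.

The functions $K'$, $\psi_j'$ and $\dot\psi_j$ are Lipschitz and have integral zero. By (2.2) and (2.4b), their sums over $i\le k$ are $O(m_k^{1/2}\log k)$, uniformly in $|x|\le\delta_k$ and $h_k/2\le h\le h_k$. The operators $h\,\partial/\partial x$ and $-h\,\partial/\partial h$ turn the sum for $g$ into the sums for $g'$ and $\dot g$. The mean value theorem and (2.4a) now give (2.4c) and (2.4d).

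**PROOF OF LEMMA 2.2.** We treat the median case. In the known case the same computations apply without conditioning. Call $i$ *positive*, *negative* or *exposed* according as $X_i\ge\delta_i$, $X_i\le-\delta_i$ or $|X_i|<\delta_i$. We have

$$\sum_{k<i\le l}\delta_i\le C(l-k)\delta_l=o(v),\qquad l-k\ge cl^a .$$

By Hoeffding's inequality and the Borel–Cantelli lemma, the positive and the negative indices each form a proportion $\frac12+o(1)$ of $(k,l]$. The number of exposed indices up to $l$ is almost surely $O(l\delta_l)$, which gives (2.5d).

For negative $i$, the variable $u_i=(x_l-X_i)/h_l$ has conditional density $h_lf(x_l-h_lu)/F(-\delta_i)$ on $u\ge(x_l+\delta_i)/h_l$. Therefore

$$\mathrm{Var}^*g(u_i)=2f_0h_l\Big(\int_0^\infty g^2+O(\delta_i/h_l)+o(1)\Big).$$

Positive indices contribute the other half-line, and exposed indices contribute nothing. This proves (2.5a).

In (2.5b), $|g|$ reaches a level $c$ at distance at least $c$ from the origin, say on the right. For at least $(l-k)/3$ indices, $u_i$ has density at least $ch_l$ on $[c,C]$, and $g(u_i)=0$ with probability at least $\frac12$. Symmetrization, followed by the change of variables formula for Lipschitz functions, gives

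$$1-|E^*e^{i\theta g(u_i)}|^2\ge ch_l\int_c^C(1-\cos\theta g(u))\,du\ge ch_l\int_0^c(1-\cos\theta y)\,dy\ge ch_l\min(1,\theta^2).$$

Taking the product over these indices proves (2.5b).

For fixed $|x|\le\delta_l$, the variables $E^*g((x-X_i)/h_l)$ are independent and bounded, with second moments $O(\delta_i+h_l^2)$. Bernstein's inequality on a grid shows that their centered sum is almost surely

$$O\big(\{(l-k)(\delta_l+h_l^2)\log l\}^{1/2}+\log l\big)=o(v^{1/2}),$$

uniformly in $k$ and $x$. Putting $x=x_l$ proves (2.5c).

**PROOF OF LEMMA 2.3.** Let $\zeta$ be an independent standard normal vector. By Fourier inversion, $\xi_l+s\zeta$ has density at most $C(v^{-p/2}+s^{-p}e^{-cv})$. Take $s=1$ in the first case and $s=l^{-20}$ in the second. Enlarging $Q$ by $s$ on each side gives the upper bound.

In the second case, frequencies $|\theta|>1$ contribute $o(v^{-p/2})$ to the density. Lindeberg's theorem and dominated convergence then show that the density of $v^{-1/2}(\xi_l+s\zeta-E\xi_l)$ converges uniformly to that of $\mathcal N(0,\Gamma)$. To remove $s\zeta$, enlarge or shrink $Q$ by $l^{-15}$ and note that $P\{|\zeta|>l^5\}$ is negligible.

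**PROOF OF LEMMA 2.4.** We first show that for each $n$, almost surely, $f_n(T_n)>0$ implies $V_n>0$. The function $\psi_1$ vanishes off

$$O=(-1,1)\cup(-1-\lambda_1,1-\lambda_1).$$

On $O$ it consists of finitely many nonconstant polynomial pieces. In the median case, condition on the one or two middle observations. If any other observation has $(T_n-X_i)/h_n\in O$, the sum $\sum_i\psi_1((T_n-X_i)/h_n)$ has no atoms.

If none has, then $f_n(T_n)=0$ in the known case. In the median case the sum is either $\psi_1(0)\ne0$ or

$$K(s+\lambda_1)+K(s-\lambda_1)-2K(s),$$

where $s>0$ has a density, and $s<1$ if $f_n(T_n)>0$. No polynomial piece of this function on $(0,1)$ is identically zero. Indeed, each piece either is a second difference of a polynomial of degree at least two, or has a nonzero leading term.

It follows that $N(d)\to\infty$. By Lemma 2.1, $S_k(K)/m_k\to1$, and for large $k$ we have $V_k=|S_k|/S_k(K)$. The other assertions follow.

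**PROOF OF THEOREM 2.1.** Uniformly in $|x|\le\delta_n$, Taylor's theorem gives

$$\int\psi_j(u)f(x-h_nu)\,du=(\lambda_jh_n)^\kappa f^{(\kappa)}(0)/\kappa!+o(h_n^\kappa).$$

Also $(m_n^{-1}\log n)^{1/2}=o(h_n^\kappa)$. By the proof of Lemma 2.1, outside events with summable probabilities, $V_n=2d(\nu(d)/n)^{a\kappa}(1+o(1))$; the right side does not depend on $d$. Since $N(d)\to\infty$, almost sure convergence follows. Moreover $\sum_{n\ge2\nu(d)}P\{N(d)>n\}$ is bounded, which gives convergence of the mean.

## 3. One Comparison

In this section $q=1$ and (1.1) holds. By (2.3), $G$ is a continuous semimartingale with absolutely continuous drift. It therefore has a jointly continuous local time (Revuz and Yor (1999), Theorem VI.1.7). Let $dL_s$ be its occupation density at zero, that is, the almost sure vague limit on $(0,\infty)$ of $(2\eta)^{-1}1\{|G_s|\le\eta\}\,ds$ as $\eta\to0$.

**DEFINITION 3.1.** In the known case let $R=1$. In the median case let $R$ be the time of first return to zero of a simple symmetric random walk. Put

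$$\rho(s,z)=E\min(s^{1-a},R|z|),\qquad A_t=\int_0^t\rho(s,Z_s)\,dL_s .$$

**THEOREM 3.1.** Assume (2.1), (1.1) and $q=1$. Let $n=n(d)=(16f_0d^2)^{-1/(3-a)}$. Then for every $t>0$,

$$P\{N(d)>t\,n(d)\}\to E\exp(-A_t)\qquad\text{as } d\to0 .$$

The limit is the tail of a continuous distribution on $(0,\infty)$.

**REMARK 3.1.** For $0<|z|<s^{1-a}$, the value $\rho(s,z)$ is strictly larger in the median case. Estimating the median thus makes the limiting sample size stochastically strictly smaller. By contrast, (2.4d) shows that it has no effect on the limit law of $f_n(T_n)$, as Carroll found. The reason for the difference is that between the arrivals of new observations in the kernel window, the shrinking bandwidth moves $S_k$ at a speed given by $Z$. A fixed point offers one chance to catch such a passage through zero. The sample median walks along the order statistics and offers several.

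**LEMMA 3.1.** Let $0<\epsilon<t$, and let $\phi_s$ be the density at the origin of $(G_{s_1},\dots,G_{s_p})$. Then

$$\frac{E(A_t-A_\epsilon)^p}{p!}=\int_{\epsilon<s_1<\dots<s_p<t}\phi_s\,E\Big[\prod_j\rho(s_j,Z_{s_j})\,\Big|\,G_{s_1}=\dots=G_{s_p}=0\Big]ds\le\frac{C^p}{\Gamma(1+p/2)}. \tag{3.1}$$

Almost surely $A$ is finite and continuous, $A_{0+}=0$ and $A_\infty=\infty$.

Hits come in clusters, and we shall count the last hit of each. Fix $0<\epsilon<t$, let $J$ be the set of integers in $[\epsilon n,tn]$, and put

$$D=[h_n^{-1}\log^2n],\quad \Delta=m_n^{1/2}/n,\quad y_k=S_k/\Delta,\quad z_k=aS_k(\dot\psi)/(k\Delta),\quad e_k=\tfrac12(k/n)^{1-a}.$$

The choice of $n$ makes $H_k=\{|y_k|\le e_k\}$. By (2.6), for $l\in J$ and $l-k>D$,

$$P^*(H_l\mid\mathcal F_k)\le C\{n(l-k)\}^{-1/2}. \tag{3.2}$$

Let $B_k=\sum_{i\le k}\mathrm{sign}\,X_i$ in the median case, and $B_k=0$ in the known case. The variables $r_k=\min\{j\ge1:B_{k+j}=B_k\}$ are $\mathcal C$-measurable. They form a stationary ergodic sequence, each term having the law of $R$. Define

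$$H_k^\circ=H_k\setminus\bigcup_{k<l\le k+D}H_l,\qquad \tilde H_k=\{|y_k|\le e_k<|y_k+r_kz_k|\}.$$

Let $\Omega_k$ be the event that at most $Cm_k$ of the first $k$ observations satisfy $|X_i|\le(2+|\lambda_1|)h_k$. For a suitable $C$, (2.5d) and Chernoff's bound give $P^*(\Omega_k^c)\le e^{-cm_k}$.

**LEMMA 3.2.** Every sequence $d\to0$ has a subsequence along which the following holds almost surely. For each $\eta\in(0,\epsilon)$ there are $\mathcal C$-measurable numbers $\alpha_k$ with $\sum_{k\in J}\alpha_k\to0$ and

$$P^*\big(\Omega_k\cap(H_k^\circ\,\triangle\,\tilde H_k)\mid\mathcal F_{k-[\eta n]}\big)\le\alpha_k .$$

**PROOF OF LEMMA 3.1.** Given $W$ up to time $s_{j-1}$, the variance of $G_{s_j}$ is at least $c(s_j-s_{j-1})$. The joint density of the $G_{s_j}$ is therefore at most $C^p\prod(s_j-s_{j-1})^{-1/2}$, where $s_0=0$. The integral of this bound over the simplex is at most $C^p/\Gamma(1+p/2)$. The approximations to $A_t-A_\epsilon$ obtained from the definition of $dL$ are thus bounded in every $L^p$, and dominated convergence gives (3.1).

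The case $p=1$ gives $EA_t\le C\int_0^ts^{(1-a)/2}ds$. Hence $A$ is finite and continuous, with $A_{0+}=0$.

As a function of $\log t$, the pair $(t^{-(1-a)/2}G_t,\ t^{(1+a)/2}Z_t)$ is a stationary Gaussian process whose covariances tend to zero. It is therefore ergodic. So the variables

$$\int_{e^j}^{e^{j+1}}\min(s^{-(1+a)/2},|Z_s|)\,dL_s,\qquad j\ge0,$$

are stationary and ergodic with positive mean. Their sum is infinite, and it is a lower bound for $A_\infty$.

**PROOF OF LEMMA 3.2.** In the known case call every $k$ *regular*. In the median case call $k$ regular if, for $k<l\le k+D$, no index $l$ is exposed, $x_l=x_k$ holds exactly when $B_l=B_k$, and

$$\sum_{l:\,x_l\ne x_k}\frac{h_n}{n|x_l-x_k|}\le h_n^{1/4}. \tag{3.3}$$

We claim that $P\{k\text{ is regular}\}\to1$ uniformly on $J$. We have $D\delta_k\to0$ and $D=o(n^{1/2})$. So, with probability tending to one, none of the next $D$ observations lies in $(-\delta_k,\delta_k)$, while the order statistics of $X_1,\dots,X_k$ within $D$ ranks of the center all lie in $(-\delta_{k+D},\delta_{k+D})$. On this event $x_l$ is the order statistic of $X_1,\dots,X_k$ of rank $(k+1+B_l-B_k)/2$, half-integer ranks denoting midpoints.

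Thus $|x_l-x_k|$ is at least half the sum of $\lceil|B_l-B_k|/2\rceil$ consecutive spacings starting at the center. Represent uniform spacings by independent exponential variables $E_i$, and recall that $\inf_j(E_1+\dots+E_j)/j>0$ almost surely. With probability tending to one, then,

$$|x_l-x_k|\ge|B_l-B_k|/(n\log n)\qquad(k<l\le k+D).$$

Since $E(|B_j|^{-1};B_j\ne0)\le Cj^{-1/2}\log(j+1)$, the resulting bound for the sum in (3.3) has mean $O(h_n^{1/2}\log^3n)$. This proves the claim. We pass to a subsequence along which the proportion of irregular $k\in J$ tends to zero almost surely.

Write $P'$ for $P^*(\,\cdot\mid\mathcal F_{k-[\eta n]})$, so that $P'(H_k)\le C/n$. Fix $\zeta\in(0,1)$. The indices which are irregular or have $r_k>1/\zeta$ contribute at most $CP\{R>1/\zeta\}+o(1)$ to $\sum\alpha_k$. For every other $k$ we remove three parts of $H_k$.

*(i) New observations in the window.* Call $i\in(k,k+D]$ an *arrival* if $u_i=-X_i/h_k$ is within $n^{-b}$ of the set $O$ in the proof of Lemma 2.4. For bounded $u_i$ and $k<l\le k+D$ we have $(x_l-X_i)/h_l=u_i+o(n^{-b})$. Hence $S_l=S_l^{\le k}$ before the first arrival $\iota$. Given $\mathcal F_k$, the probability that $\iota\le k+r_k$ is $O(h_n/\zeta)$.

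Now condition on $\iota$ and on all observations except $X_\iota$. The variable $u_\iota$ has a bounded density on the enlarged set. Since $\psi'$ has finitely many zeros in $O$, the event $|\psi'(u_\iota)|<2/\log n$ has probability $o(1)$. Off this event, a hit at a given $l\ge\iota$ confines $u_\iota$ to a set of measure $O(\Delta\log n)$, because $\psi$ has finitely many intervals of monotonicity. Finally, $D\Delta\log n\to0$. So the part of $H_k$ on which $\iota\le k+r_k$, or on which there is a hit in $[\iota,k+D]$, has $P'$-probability $o(1/n)$.

*(ii) Hits at another value of the median.* Suppose $x_l\ne x_k$, and put

$$\theta=\big(h_k/h_l-1,\ (x_l-x_k)/h_l\big),\qquad g_\theta(u)=\{\psi((1+\theta_1)u+\theta_2)-\psi(u)\}/|\theta| .$$

Then $\theta\to0$ uniformly, and $S_l^{\le k}-S_k=|\theta|S_k(g_\theta)$. The functions $g_\theta$ are uniformly Lipschitz and differ from $(\theta_1\dot\psi+\theta_2\psi')/|\theta|$ by $O(|\theta|)$.

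The functions $\psi,\psi',\dot\psi$ are linearly independent. Indeed, a relation $c_0\psi+(c_1+c_2u)\psi'=0$ with $(c_1,c_2)\neq0$ is a linear differential equation with at most one singular point, and it has no nonzero solution of compact support. So (2.6) applies uniformly to $(\psi,g_\theta)$, and

$$P'\big(H_k\cap\{|S_l^{\le k}|\le w_l\}\big)\le\frac{C\Delta^2}{|\theta|m_n}\le\frac Cn\cdot\frac{h_n}{n|x_l-x_k|}.$$

By (3.3), the sum over $l$ is $o(1/n)$.

*(iii) Boundary cases.* Apply (2.6) to $(\psi,\dot\psi)$. A fixed rectangle in the $(y_k,z_k)$ plane has $P'$-probability at most $C/n$ times its area. Covering by rectangles shows that the part of $H_k$ on which $|z_k|\le\zeta$ or $\big||y_k+r_kz_k|-e_k\big|\le\zeta$ has probability at most $C\zeta/n$.

On the rest of $H_k\cap\Omega_k$, a hit at $l=k+j\le k+D$ requires $x_l=x_k$, so that $j\ge r_k$, and requires that no arrival has yet occurred. For such $l$, Taylor's theorem gives

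$$y_l=y_k+jz_k+O\big(m_nj^2/(n^2\Delta)\big)=y_k+jz_k+o(j),\qquad e_l=e_k+o(j).$$

If $|y_k+r_kz_k|<e_k-\zeta$, then $k+r_k$ is a hit. If $|y_k+r_kz_k|>e_k+\zeta$, then for all $j\ge r_k$,

$$|y_k+jz_k|\ge e_k+\zeta(1+j-r_k)\ge e_k+\zeta^2j,$$

and there is no hit. So $H_k^\circ$ and $\tilde H_k$ coincide there. Letting $\zeta\to0$ completes the proof.

**PROOF OF THEOREM 3.1.** It suffices to argue along the subsequence of Lemma 3.2. We use the method of moments, as Darling and Kac (1957) did for occupation times. Let $M$ count the $k\in J$ for which $H_k^\circ$ occurs. Then

$$E^*\binom Mp=\sum_{k_1<\dots<k_p}P^*\Big(\bigcap_jH_{k_j}^\circ\Big).$$

A term vanishes unless all gaps exceed $D$. By (3.2) it is then at most $C^p\prod\{n(k_j-k_{j-1})\}^{-1/2}$, where the first gap is measured from $0$. Hence

$$E^*\binom Mp\le C^p/\Gamma(1+p/2). \tag{3.4}$$

For fixed $p$, the terms with some gap below $2\eta n$ contribute $O(\eta^{1/2})$. In the other terms we may replace every $H^\circ$ by $\tilde H$. Indeed $H_k^\circ\in\mathcal F_{k+D}$, so successive conditioning, (3.2) and Lemma 3.2 bound the total error by $C\sum\alpha_k+o(1)$.

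Now let $k_j/n\to s_j$ with $s_1<\dots<s_p$, and let the values $r_{k_j}=R_j$ be fixed. Split the vector $(S_{k_j}(\psi),S_{k_j}(\dot\psi))_{j\le p}$ into the independent contributions of the blocks $(k_{i-1},k_i]$. In a linear combination with coefficients $\theta_j\in\mathbb R^2$, block $i$ carries a function converging to

$$\sum_{j\ge i}\theta_j\cdot(\psi,\dot\psi)\big((s_j/s_i)^au\big).$$

This is nonzero for the largest $i$ with $\theta_i\ne0$. By compactness, some block carries a function whose largest absolute value is at least $c|\theta|$. Lemma 2.2 therefore verifies the hypotheses of Lemma 2.3 with $v=m_n$. It also shows that the normed means and covariances converge to those of $(Y_{s_j}(\psi),Y_{s_j}(\dot\psi))_{j\le p}$.

The event $\tilde H_k$ is the difference of $H_k$, which involves $y_k$ alone, and an event confining $(y_k,z_k)$ to a bounded parallelogram. Expand the product of the indicators, and approximate the parallelograms by boxes. The set $\{y:|y|\le e<|y+rz|\}$ has length $\min(2e,r|z|)$, and $S_k/m_n^{1/2}=y_k/n$. So Lemma 2.3 gives

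$$n^pP^*\Big(\bigcap_j\tilde H_{k_j}\Big)\to\phi_s\,E\Big[\prod_j\min(s_j^{1-a},R_j|Z_{s_j}|)\,\Big|\,G_{s_1}=\dots=G_{s_p}=0\Big].$$

The left side is bounded, by (3.2). By the ergodic theorem, the measure giving mass $1/n$ to each point $(k/n,r_k)$, $k\in J$, converges to the product of Lebesgue measure on $[\epsilon,t]$ and the law of $R$. Summing, and then letting $\eta\to0$, we find that $E^*\binom Mp$ converges to $E(A_t-A_\epsilon)^p/p!$. By (3.1) and (3.4),

$$P^*\{M=0\}=\sum_p(-1)^pE^*\binom Mp\to E\exp\{-(A_t-A_\epsilon)\}.$$

If $M=0$ although $J$ contains a hit, there is a hit within $D$ of the right end of $J$. This has probability $O(D/n)$. As for early hits, (2.6) gives, for large fixed $k_0$,

$$\sum_{k_0\le k\le\epsilon n}P^*(H_k)\le C\sum_{k_0\le k\le\epsilon n}(dm_k^{1/2}+k^{-10})\le C(\epsilon^{(3-a)/2}+k_0^{-9}),$$

with $C$ free of $\epsilon$. Since $N'(d)\to\infty$, we conclude that $P^*\{N'(d)>tn\}\to Ee^{-A_t}$. Take expectations. Lemma 2.4 and the continuity in Lemma 3.1 transfer the result to $N(d)$.

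## 4. Two Comparisons

A planar process does not hit points, but it comes close to them with a probability that decays only logarithmically. For Carroll's two-sided rule this has the consequence that no norming constant for $N(d)$ exists.

**THEOREM 4.1.** Assume (2.1), (1.1) and $q=2$. Put

$$\vartheta=(1-a)^{-1}\exp\big(-\tfrac12\mu^\top\Sigma^{-1}\mu\big),$$

and let $U$ be uniform on $(0,1)$. Then, as $d\to0$,

$$\frac{\log N(d)}{\log(1/d)}\xrightarrow{L}\frac{2-U^{1/\vartheta}}{1-a}.$$

**REMARK 4.1.** The limit is the same in the known and the median case. Unless $a$ is $1/3$ or $1/5$, we have $\vartheta=1/(1-a)$, and the limit does not depend on the density, the kernel or the lags. At a mode with $a=1/5$, the exponent is spread over the whole interval $(5/4,5/2)$.

Write $\ell=\log(1/d)$ and $y(k)=\ell^{-1}\log m_k$. Let $k_-$ be the first $k$ with $w_k\ge\ell^{-1/4}$, so that $y(k_-)\to1$. Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$.

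**LEMMA 4.1.** $P^*\{N'(d)<k_-\}\to0$.

**LEMMA 4.2.** Fix $x\in(1,2)$, and let $k_+$ be the last $k$ with $y(k)\le x$. For $k_-\le k\le k_+$ put

$$\Psi_k=\ell^{-1}\sum_{l=k}^{k_+}\omega_lP^*(H_l\mid\mathcal F_k),\qquad\omega_l=f_0h_l/(4w_l^2).$$

Then $\Psi_k\le C$ for small $d$. For each $\epsilon>0$, almost surely and uniformly over hits $k\ge k_-$ with $y(k)\le x-\epsilon$,

$$\Psi_k=\varphi(0)\,(2-y(k))+\varphi(\mu)\,\frac{x-y(k)}{1-a}+o(1). \tag{4.1}$$

**PROOF OF LEMMA 4.1.** Call $k$ a *checkpoint* if $|X_k|\le(2+\max|\lambda_j|)h_k$, or if $k=[j^{1/(1-a)}]$ for some integer $j$. By (2.5d), the $P^*$-expected number of checkpoints in $[k,2k]$ is $O(m_k)$.

Let $l$ be a large hit, and let $k\le l$ be the latest checkpoint. Then $l-k\le C/h_k$ and $S_l=S_l^{\le k}$. By (2.4c),

$$|S_k|\le2w_k+k^{-b}.$$

Whether $k$ is a checkpoint depends on $X_k$ alone. Given $X_k$, Lemmas 2.2 and 2.3, applied to the other terms, bound the probability of this inequality by $C(w_k^2+k^{-2b})/m_k$. Now sum over dyadic blocks. The probability that some checkpoint in $[k_0,k_-]$ satisfies the inequality is at most $C(w_{k_-}^2+k_0^{-2b})$. Since $N'(d)\to\infty$ and $w_{k_-}\to0$, the lemma follows.

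**PROOF OF LEMMA 4.2.** Put $j=l-k$, $v=f_0jh_l$ and $j_0=(1+w_k^2)/h_k$. In the range considered, $\log k$ and $\log l$ are of order $\ell$, and $w_l^2/m_l\le4d^{2-x}$. In particular $j_0\ell^4<k\ell^{-4}$ for small $d$.

For $j\le j_0\ell^4$, use (2.6) with boxes of side at least one. It gives $P^*(H_l\mid\mathcal F_k)\le C\min(1,j_0/j)$. Also $\omega_l\le C\ell^{1/2}/j_0$. These terms contribute $O(\ell^{1/2}\log\ell)$ to $\ell\Psi_k$.

For all larger $j$, (2.6) gives $\omega_lP^*(H_l\mid\mathcal F_k)\le C/j$. This proves $\Psi_k\le C$. It also shows that the range $k\ell^{-4}<j\le k\ell^4$ contributes only $O(\log\ell)$.

In the two remaining ranges we apply Lemma 2.3 to $S_l^{>k}$. By (2.2) and Lemma 2.2, its covariance is $v(\Sigma+o(1))$ and its mean is $v^{1/2}\{(j/l)^{1/2}\mu+o(1)\}$. In both ranges $w_l=o(v^{1/2})$.

Let $j_0\ell^4<j\le k\ell^{-4}$. Since $k$ is a hit, (2.4c) gives $S_l^{\le k}=o(v^{1/2})$. Hence

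$$\omega_lP^*(H_l\mid\mathcal F_k)=(\varphi(0)+o(1))/j .$$

The sum of $1/j$ over this range is $\log(m_k/w_k^2)+O(\log\ell)=(2-y(k))\ell+O(\log\ell)$.

Let $j>k\ell^4$. By (2.2) and (2.4b), $S_l^{\le k}=o(m_l^{1/2})$. Hence

$$\omega_lP^*(H_l\mid\mathcal F_k)=(\varphi(\mu)+o(1))/l .$$

The sum of $1/l$ over this range is $(x-y(k))\ell/(1-a)+O(\log\ell)$. Adding the contributions gives (4.1).

**PROOF OF THEOREM 4.1.** We decompose at the first entrance, as is done for planar random walk by Dvoretzky and Erdős (1951) and Erdős and Taylor (1960). Let $\sigma$ be the first hit with $\sigma\ge k_-$. By Lemmas 2.4 and 4.1, $P^*\{\sigma\ne N'(d)\}\to0$. Since $\sigma$ is a stopping time,

$$\ell^{-1}\sum_{l=k_-}^{k_+}\omega_lP^*(H_l)=E^*[\Psi_\sigma;\ \sigma\le k_+]. \tag{4.2}$$

By Lemmas 2.2 and 2.3, $\omega_lP^*(H_l)=(\varphi(\mu)+o(1))/l$. The left side therefore tends to $\varphi(\mu)(x-1)/(1-a)$.

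Let $\pi$ be any subsequential limit, on $[1,\infty]$, of the $P^*$-law of $y(\sigma)$. At each continuity point $x\in(1,2)$ of $\pi$, Lemma 4.2 and (4.2) give

$$\vartheta(x-1)=\int_{[1,x]}\{2-y+\vartheta(x-y)\}\,\pi(dy).$$

With $\bar\pi(y)=\pi(y,\infty]$, this reads

$$\int_{[1,x]}(2-y)\,\pi(dy)=\vartheta\int_1^x\bar\pi(y)\,dy .$$

Thus $\pi$ has no atom at $1$, is absolutely continuous on $(1,2)$, and satisfies $-(2-x)\bar\pi'(x)=\vartheta\bar\pi(x)$. Hence $\bar\pi(x)=(2-x)^\vartheta$, which determines $\pi$. Take expectations and apply Lemma 2.4. Since $\log m_k=(1-a)\log k+\log f_0$, the theorem follows.

## 5. Three or More Comparisons

In this section (1.1) holds and $n=n(d)=(4f_0d^2)^{-1/(1-a)}$, so that $2dm_n^{1/2}=1$. Define

$$\tau=\inf\{t>0:|G_t|\le t^{1-a}\},\qquad\Xi=Y_\tau(K)/\tau^{1-a}.$$

**THEOREM 5.1.** Assume (2.1), (1.1) and $q\ge3$. Then $0<\tau<\infty$ almost surely, $\Xi$ has no atoms, and

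$$\left(\frac{N(d)}{n(d)},\ \frac{f_{N(d)}(T_{N(d)})-f_0}{2df_0}\right)\xrightarrow{L}(\tau,\Xi).$$

**COROLLARY 5.1.** Under (2.1) and (1.1), the ratio $|f_{N(d)}(T_{N(d)})-f_0|/d$ is bounded in probability if $q\ge3$. It tends to infinity in probability if $q\le2$.

**COROLLARY 5.2.** Assume (2.1) and $q\ge3$. Suppose that $a>1/3$, or that $f'(x_0)=0$ and $a>1/5$. Then the law of $\Xi$ depends only on $K$, $a$ and the $\lambda_j$. Choose $c_\alpha$ with $P\{|\Xi|\le c_\alpha\}=1-\alpha$, and let $N$ be the first $k\ge n_0$ for which $f_k(T_k)>0$ and

$$\max_j|f_k(T_k+\lambda_jh_k)-f_k(T_k)|\le d/c_\alpha .$$

Then $P\{|f_N(T_N)-f_0|\le d\}\to1-\alpha$.

**REMARK 5.1.** A rule of Carroll's second class can thus give a fixed-width interval with prescribed asymptotic coverage. By Corollary 5.1, with one or two comparisons the coverage tends to zero, whatever fixed multiple of $d$ is used as the half-width.

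Put $U_k(g)=\sum_{i\le k}g(-X_i/h_k)-m_k\int g$.

**LEMMA 5.1.** Let $g$ be one of $K,\psi_1,\dots,\psi_q$. For large $k$ and $k+1/h_k\le k'\le3k$,

$$E\max_{k\le l\le k'}|U_l(g)-U_k(g)|^{12}\le C\{(k'-k)h_k\}^6 .$$

**LEMMA 5.2.** Let $g$ be a vector of three distinct functions among $K,\psi_1,\dots,\psi_q$. For large $k$ and $\eta\ge k^{-b}$,

$$P\Big\{\min_{k\le l\le2k}|U_l(g)|\le\eta m_k^{1/2}\Big\}\le C\eta^{1/2}. \tag{5.1}$$

Consequently, for each $\Lambda>0$,

$$\lim_{\epsilon\to0}\,\lim_{k_0\to\infty}\,\limsup_{d\to0}P\Big\{\Big|S_k(g)-m_k\!\int g\Big|\le\Lambda dm_k\text{ for some }k\in[k_0,\epsilon n]\Big\}=0. \tag{5.2}$$

**PROOF OF LEMMA 5.1.** For real $s$ put $\xi_i(s,g)=g(-s^aX_i)-f_0s^{-a}\int g$. Since $\int\dot g=-\int g$, the derivative in $s$ is $(a/s)\xi_i(s,\dot g)$. Therefore

$$U_l(g)-U_k(g)=\sum_{k<i\le l}\xi_i(k,g)+\int_k^l\frac as\sum_{i\le l}\xi_i(s,\dot g)\,ds .$$

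For $k\le s\le3k$ the summands are independent, with absolute moments $O(h_k)$. By (2.2) their means are $O(h_km_k^{-1/2})$. Let $1/h_k\le j\le3k$. The inequalities of Doob and Rosenthal show that the largest of $j$ successive partial sums has $L^{12}$ norm $O((jh_k)^{1/2})$. By Minkowski's inequality, the norm of the maximum in the lemma is at most

$$C\{(k'-k)h_k\}^{1/2}+Cm_k^{1/2}(k'-k)/k\le C\{(k'-k)h_k\}^{1/2}.$$

**PROOF OF LEMMA 5.2.** We may take $\eta\le1$. Cover $[k,2k]$ by $O(\eta^{-5/2})$ blocks of length $\lceil\eta^{5/2}k\rceil$. Since $b<1/6$, these are long enough for Lemma 5.1. If the event in (5.1) occurs in a block, then either $|U(g)|\le2\eta m_k^{1/2}$ at the start of the block, or $U(g)$ moves by at least $\eta m_k^{1/2}$ within it. The first alternative has probability $O(\eta^3)$, by (2.6) in the known case. The second has probability $O(\eta^{15}/\eta^{12})$, by Lemma 5.1. This proves (5.1).

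For (5.2), use (2.4d) and sum (5.1) over dyadic blocks, with $\eta=C(\Lambda dm_k^{1/2}+k^{-b})$. The sum is $O(\epsilon^{(1-a)/4}+k_0^{-b/2})$.

**PROOF OF THEOREM 5.1.** On compact subsets of $(0,\infty)$, the processes $m_n^{-1/2}(U_{[nt]}(\psi),U_{[nt]}(K))$ converge weakly to $(G_t,Y_t(K))$. Indeed, Lindeberg's theorem and (2.2) give the finite dimensional distributions, and Lemma 5.1 gives tightness. By (2.4d), the processes $m_n^{-1/2}(S_{[nt]},\,S_{[nt]}(K)-m_{[nt]})$ have the same limit. For large $k$ the stopping condition is $|S_k|\le2dS_k(K)$, and $2dS_{[nt]}(K)/m_n^{1/2}\to t^{1-a}$ locally uniformly.

Passing to the limit in (5.1) gives

$$P\Big\{\min_{t\le s\le2t}|G_s|<2t^{1-a}\Big\}\le Ct^{(1-a)/4}.$$

The Borel–Cantelli lemma, along $t=2^{-j}$, shows that $\tau>0$. Since $G_t/t^{1-a}\to0$ in probability as $t\to\infty$, the times $\tau_\epsilon=\inf\{t\ge\epsilon:|G_t|\le t^{1-a}\}$ are finite. Moreover $\tau_\epsilon=\tau$ for small $\epsilon$.

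By (2.3), $G_{\tau_\epsilon+s}-G_{\tau_\epsilon}$ is a smoothly time-changed nondegenerate Brownian motion plus $O(s)$. By Blumenthal's zero-one law, there are arbitrarily small $s$ at which all its coordinates exceed $s^{1/2}$ in absolute value, with any prescribed signs. Choosing the signs to point inward, we see that $|G_t|<t^{1-a}$ at times arbitrarily soon after $\tau_\epsilon$. The entrance time and the position at entrance are therefore almost surely continuous functionals of the path.

The continuous mapping theorem now gives the corresponding convergence for the rule started at time $\epsilon n$. Here we use

$$\frac{f_k(x_k)-f_0}{2df_0}=\frac{S_k(K)-m_k}{m_n^{1/2}\,(k/n)^{1-a}}.$$

Since $N(d)\to\infty$, (5.2) with $g=(\psi_1,\psi_2,\psi_3)$ allows us to let $\epsilon\to0$.

It remains to exclude atoms. Fix $s_0>0$, and let $\xi$ be the mass that $W$ gives to $[s_0/2,s_0]\times[-C,C]$, with $C$ large. Since $\int\psi=0$, the variable $\xi$ is independent of $G$. Its covariance with $Y_t(K)$ is $s_0t^{-a}/2>0$ for $t\ge s_0$. Condition on the part of $W$ orthogonal to $\xi$. Then $\tau$ is fixed, and on $\{\tau\ge s_0\}$ the variable $\Xi$ is normal with positive variance. Let $s_0\to0$.

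**PROOF OF COROLLARY 5.1.** The case $q\ge3$ is contained in Theorem 5.1. For $q\le2$, note that a terminal error at most a constant times $d$ forces, for some constant $\Lambda$,

$$|S_k|\le\Lambda dm_k\quad\text{and}\quad|S_k(K)-m_k|\le\Lambda dm_k\qquad\text{at } k=N(d). \tag{5.3}$$

If $q=2$, then $N(d)/n(d)\to0$ in probability, by Theorem 4.1. Hence (5.2), with $g=(\psi_1,\psi_2,K)$, shows that the probability of (5.3) tends to zero.

If $q=1$, return to the notation of Section 3. By Theorem 3.1, $N(d)\in J$ with probability close to one when $\epsilon$ is small and $t$ is large. By (2.6) applied to $(\psi,K)$, the inequalities (5.3) hold at a given $k\in J$ with $P^*$-probability $O(\Delta^2/m_n)=O(n^{-2})$. The sum over $J$ tends to zero.

**PROOF OF COROLLARY 5.2.** Here $\beta=0$, so Definition 2.1 does not involve $f$. For large $k$ the rule reads $|S_k|\le2d'm_k$, where $d'=d/(2c_\alpha f_0)$. The proof of Theorem 5.1 applies with $d'$ in place of $d$. It gives $c_\alpha(f_N(T_N)-f_0)/d\xrightarrow{L}\Xi$, and $\Xi$ has no atoms.

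## REFERENCES

[1] Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

[2] Carroll, R.J. (1975). On sequential density estimation. Institute of Statistics Mimeo Series #1025, University of North Carolina at Chapel Hill. Published (1976) in *Z. Wahrsch. Verw. Gebiete* (36) 137-151.

[3] Darling, D.A. and Kac, M. (1957). On occupation times for Markoff processes. *Trans. Amer. Math. Soc.* (84) 444-458.

[4] Dong, J. and Glynn, P.W. (2019). A new approach to sequential stopping for stochastic simulation. Preprint.

[5] Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 353-367.

[6] Erdős, P. and Taylor, S.J. (1960). Some problems concerning the structure of random walk paths. *Acta Math. Acad. Sci. Hungar.* (11) 137-162.

[7] Hjort, N.L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than ε from its target value. *Ann. Statist.* (20) 469-489.

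[8] Martinsek, A.T. (1992). Using stopping rules to bound the mean integrated squared error in density estimation. *Ann. Statist.* (20) 797-806.

[9] Pène, F., Saussol, B. and Zweimüller, R. (2013). Recurrence rates and hitting-time distributions for random walks on the line. *Ann. Prob.* (41) 619-635.

[10] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

[11] Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* (87) 187-197.

[12] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* (36) 546-551.

[13] Stute, W. (1983). Sequential fixed-width confidence intervals for a nonparametric density function. *Z. Wahrsch. Verw. Gebiete* (62) 113-123.

[14] Xu, Y. and Martinsek, A.T. (1995). Sequential confidence bands for densities. *Ann. Statist.* (23) 2218-2240.
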